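\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Faster than Root-$n$ Estimation of the Mean of\\
Longitudinal Data on Curved Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Dai, Lin and M\"uller, each of $n$ random curves on a compact
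Riemannian manifold is recorded at $m$ random times, with independent errors
added in the tangent space at the Fr\'echet mean curve. The known rates for
estimating this curve stop at $n^{-1/2}$, however large $m$ is. We show that
curvature removes this barrier. Under a curvature condition, a mean curve of
H\"older smoothness $\beta>0$ can be estimated uniformly at the rate
$\{\log(nm)/(nm)\}^{\beta/(2\beta+1)}$ for every $m$, as if all observations
came from different subjects. This rate is minimax optimal, so there is no
phase transition from sparse to dense sampling. The estimator searches for the
base curve at which the log-mapped errors of all subjects have the same
covariance. The curvature condition holds for every nondegenerate model on a
compact symmetric space without a Euclidean factor, which includes spheres,
rotation groups and planar shape spaces of dimension at least two. It also
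holds for concentrated nondegenerate data with isotropic errors on any manifold
without flat directions. When there is a Euclidean factor, the term $n^{-1/2}$
is unavoidable, and the same estimator is again rate optimal.
\end{abstract}

\noindent KEYWORDS: Curvature, Fr\'echet Mean, Functional Data Analysis,
Minimax Rate, Phase Transition, Symmetric Space, Uniform Convergence.

\section{Introduction}

Longitudinal measurements of directions, rotations, compositions or shapes can
be viewed as noisy samples from random curves on a Riemannian manifold $\M$.
The center of such curves is their Fr\'echet mean curve $\mu$, which is also the
base for their principal component analysis \citep{DM18}. We ask how well $\mu$
can be estimated from $n$ subjects with $m$ visits each.

For real-valued curves, \citet{CY11} showed that the minimax integrated squared
error is the sum of a smoothing term, which depends on $nm$, and the term $1/n$,
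which reflects variation between subjects. The second term dominates once $m$
passes a threshold, and further visits then do not improve the rate. Uniform
rates with the same phase transition were obtained by \citet{LH10} and
\citet{ZW16}, and for synchronous designs by \citet{BHH23}.

For manifold-valued curves $X_i$, \citet{DLM18} introduced the model
\begin{equation}\label{eq:model}
Y_{ij}=\Exp_{\mu(T_{ij})}\{L_i(T_{ij})+\eps_{ij}\},\qquad
L_i(t)=\Log_{\mu(t)}X_i(t),
\end{equation}
where the errors $\eps_{ij}$ are centered, have isotropic variance, and are
independent of the curves. Their Theorem~1 concerns twice differentiable curves
and an estimator $\tilde\mu$ with bandwidth $h$ that builds on the local
Fr\'echet regression of \citet{PM19}. It states that
\begin{equation}\label{eq:old}
\sup_t\dM^2(\tilde\mu(t),\mu(t))
=O_P\Big(h^4+\frac{\log n}{nmh}+\frac{\log n}{n}\Big).
\end{equation}
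\citet{SLY22} developed an intrinsic theory for the same observation scheme.
The best result known to us is due to \citet[Corollary~3.3]{CH26}. For a mean of
smoothness $\beta$ and H\"older continuous subject scores, they obtain the squared
uniform rate
\begin{equation}\label{eq:CH}
\Big(\frac{\log n}{nm}\Big)^{2\beta/(2\beta+1)}+\frac1n .
\end{equation}
They also show that \eqref{eq:CH} is minimax over a class in which the law of
the measurement error may depend on the subject's trajectory.

Model \eqref{eq:model} excludes such dependence. In Euclidean space this does not
affect the rate, but on a curved manifold it does. To see why, consider a subject
on the unit sphere at distance $\theta$ from $\mu(t)$. The exponential map
multiplies a small error that is orthogonal to $L_i(t)$ by $\sin\theta/\theta$.
Now take logarithms at a wrong base point, displaced by $\delta$ towards the
subject. The error is multiplied in total by
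\[
\frac{\sin\theta}{\theta}\cdot\frac{\theta-\delta}{\sin(\theta-\delta)},
\]
which depends on $\theta$ unless $\delta=0$. A wrong base point therefore makes
some subjects look noisier than others. Each additional visit helps to detect
this, whether or not the subjects at hand are centered at $\mu$.

We turn this observation into three results.

(1) Under a curvature condition, we construct an estimator with
\begin{equation}\label{eq:new}
\sup_t\dM^2(\hat\mu(t),\mu(t))
=O_P\Big[\Big\{\frac{\log(nm)}{nm}\Big\}^{2\beta/(2\beta+1)}\Big]
\end{equation}
for every $\beta>0$ and arbitrary $m$ (Theorem~\ref{thm:upper}). Thus the last
term of \eqref{eq:old} and \eqref{eq:CH} disappears. Without the condition, the
estimator retains the rate \eqref{eq:CH}.

(2) We verify the condition for all nondegenerate models on compact symmetric
spaces without a Euclidean factor, and for concentrated data on general
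manifolds without flat directions (Theorem~\ref{thm:geom}). The first class
contains every manifold in the applications and simulations of \citet{DLM18}.

(3) We prove that \eqref{eq:new} is optimal, and that a Euclidean factor forces
the term $1/n$ (Theorem~\ref{thm:lower}). This determines on which compact
symmetric spaces the phase transition occurs (Corollary~\ref{cor:dich}).

The estimator combines a piecewise polynomial Fr\'echet criterion, of the kind
used by \citet{CH26}, with a measure of how much the error covariances differ
between subjects. Choosing a transformation so as to equalize variances is a
classical idea \citep{BC64}, and we estimate the covariances from differences as
in \citet{R84} and \citet{GSJ86}. \citet{CH26} observed that moving the base point
changes different logarithms differently, and studied the resulting cost for
covariance estimation. \citet{SLCY25} estimated the base point of a parametric
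wrapped Gaussian law on positive definite matrices, and noted that it is not
identifiable along the direction of scalar multiples. The same invariance
underlies our lower bound for Euclidean factors. We know of no earlier use of
curvature to remove the between-subject term.

\section{Methodology}

\subsection{Statistical Model}

Let $\T=[0,1]$. We make the following assumption throughout.
\begin{itemize}
\item[(M0)] $\M$ is a compact, connected, smooth $d$-dimensional submanifold of
$\R^D$ without boundary, with the induced Riemannian metric.
\end{itemize}
Tangent vectors are regarded as elements of $\R^D$. We write $|\cdot|$ and
$\langle\cdot,\cdot\rangle$ for Euclidean and Frobenius norms and inner products,
and set $u^{\otimes2}=uu^{\rm T}$ and $u\odot v=uv^{\rm T}+vu^{\rm T}$. By
compactness, the geodesic distance satisfies $|p-q|\le\dM(p,q)\le C|p-q|$.

Let $\mathscr D$ be the set of $(p,z)\in T\M$ such that the geodesic
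$s\mapsto\Exp_p(sz)$ is minimizing beyond $s=1$. This set is open, and
$(p,z)\mapsto(p,\Exp_pz)$ maps it diffeomorphically onto an open subset of
$\M\times\M$, on which $\dM^2$ is smooth \citep[Chapter~III]{S96}. The inverse map
defines $\Log_pq$. We put $\Log_pq=0$ when $q$ is in the cut locus of $p$. For
$c>0$, the set
\[
\mathscr Z_c=\big\{(p,z)\in T\M:\ \dM(p,\Exp_p\{(1+c)z\})=(1+c)|z|\big\}
\]
is a compact subset of $\mathscr D$, and every compact subset of $\mathscr D$
lies in some $\mathscr Z_c$.

The curves $X_i=\Exp_\mu L_i$, $1\le i\le n$, are independent copies of
$X=\Exp_\mu L$, where $L$ is a random vector field along $\mu$ with $\E L(t)=0$.
The times $T_{ij}$, $1\le j\le m$, are i.i.d.\ with density $f$ and are independent
of the curves. Given all curves and times, the errors $\eps_{ij}$ are independent
with laws $\nu_{T_{ij}}$, where $\nu_t$ is a centered law on $T_{\mu(t)}\M$. We
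observe the pairs $(T_{ij},Y_{ij})$ from \eqref{eq:model}. The law of $L$, the
density $f$ and the laws $\nu_t$ are all unknown.

Let $\eps(t)\sim\nu_t$ be independent of $L$, and put
\[
\Sigma(t)=\E\,\eps(t)^{\otimes2},\qquad Y(t)=\Exp_{\mu(t)}\{L(t)+\eps(t)\}.
\]
The errors are \emph{isotropic} if $\Sigma(t)$ is $\sigma^2$ times the orthogonal
projection onto $T_{\mu(t)}\M$, with $\sigma>0$. We assume isotropy only where
this is stated.

\subsection{Estimation}\label{ss:est}

Fix the smoothness $\beta>0$. Let $k=\lceil\beta\rceil-1$ and $N=nm\ge3$, and set
\[
\frac1h=\Big\lceil\Big(\frac N{\log N}\Big)^{1/(2\beta+1)}\Big\rceil,\qquad
r=\Big(\frac{\log N}{Nh}\Big)^{1/2},\qquad w=\min(1,nr^2).
\]
Then $h^\beta\le r$ and $r\asymp h^\beta\asymp(\log N/N)^{\beta/(2\beta+1)}$. We
call the design \emph{dense} if $w<1$, or equivalently $mh>\log N$. Divide $\T$
into intervals of length $h$, called cells. The estimator is defined separately on
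each cell $I$. Write $t_I$ for the left endpoint of $I$ and $\|\cdot\|_I$ for the
supremum norm on $I$.

A \emph{candidate} is a pair $(P,S)$ of polynomials of degree at most $k$ in
$(t-t_I)/h$, with values in $\R^D$ and $\R^{D\times D}$, such that all entries of
the coefficients lie in $N^{-1}\mathbb Z\cap[-N,N]$ and $\|S\|_I\le1+(\diam\M)^2$.
Let $\Pi:\R^D\to\M$ be a Borel nearest point map and put $\gamma_P=\Pi\circ P$.
Here $\gamma_P$ is a guess for $\mu$ and $S$ is a guess for $\Sigma$. The Fr\'echet
criterion of a curve $\gamma$ is
\[
Q_I(\gamma)=\frac1{Nh}\sum_{i,j:\,T_{ij}\in I}\dM^2(Y_{ij},\gamma(T_{ij})).
\]

To compare the error covariances of the subjects, divide $I$ into $2k+1$ equal
subcells $I_1,\dots,I_{2k+1}$. Let $m_{ia}$ be the number of visits of subject $i$
in $I_a$, and let $G_{ia}=\lfloor m_{ia}/(2k+4)\rfloor$. Form $2G_{ia}$ disjoint
groups of $k+2$ of these visits, taking them in the order of the label $j$. (The
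labels are not sorted by time; sorted records should first be permuted at random.)
For a group $\mathcal G$, take
\[
\tau_j\propto\prod_{l\in\mathcal G\setminus\{j\}}(T_{ij}-T_{il})^{-1},\qquad
\sum_{j\in\mathcal G}\tau_j^2=1.
\]
These divided difference weights annihilate polynomials of degree at most $k$, so
they nearly remove the subject's trajectory. Define
\[
E_{\mathcal G}(\gamma,S)=
\Big(\sum_{j\in\mathcal G}\tau_j\Log_{\gamma(T_{ij})}Y_{ij}\Big)^{\otimes2}
-\sum_{j\in\mathcal G}\tau_j^2S(T_{ij}).
\]
Let $A_{ia}$ and $A'_{ia}$ be the averages of $E_{\mathcal G}(\gamma,S)$ over the
first and the last $G_{ia}$ groups. Omitting terms with $G_{ia}=0$, put
\[
V_I(\gamma,S)=\frac1{Nh}\sum_{i=1}^n\sum_{a=1}^{2k+1}
G_{ia}\langle A_{ia},A'_{ia}\rangle .
\]
The use of two halves makes each inner product an unbiased estimate of a squared
norm. Finally, let $(\hat P,\hat S)$ minimize
\begin{equation}\label{eq:crit}
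w\,Q_I(\gamma_P)+\|P-\gamma_P\|_I^2+1_{\{w<1\}}V_I(\gamma_P,S)
\end{equation}
over all candidates, with ties broken in a fixed order, and set
$\hat\mu=\gamma_{\hat P}$ on $I$.

In a dense design, the first term of \eqref{eq:crit} has just enough weight to keep
$\hat\mu$ within $O_P(n^{-1/2})$ of $\mu$. The third term locates $\mu$ inside that
neighborhood.

\section{Asymptotic Properties}

For a vector- or matrix-valued function $g$ on $\T$, $s>0$ and
$l=\lceil s\rceil-1$, define the H\"older norm
\[
\|g\|_s=\sum_{j=0}^l\sup_t|g^{(j)}(t)|
+\sup_{t\ne t'}\frac{|g^{(l)}(t)-g^{(l)}(t')|}{|t-t'|^{s-l}}.
\]
Fix constants $c_0,C_0>0$ and $\alpha\in[\beta/2,\beta]$, and a nondecreasing
function $\varpi$ with $\varpi(0+)=0$. We refer to the following as the
\emph{basic conditions}.
\begin{itemize}
\item[(X0)] For $U=X$ and $U=Y$, and all $p\in\M$ and $t\in\T$,
\[
\E\,\dM^2(p,U(t))-\E\,\dM^2(\mu(t),U(t))\ge c_0\,\dM^2(p,\mu(t)).
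\]
\item[(X1)] Almost surely, $(\mu(t),L(t)+e)\in\mathscr Z_{c_0}$ for all $t\in\T$
and all $e\in\{0\}\cup\supp\nu_t$.
\item[(X2)] $\|\mu\|_\beta\le C_0$ and $\E\|L\|_\alpha^{2\beta/\alpha}\le C_0$.
\item[(E0)] $\|\Sigma\|_\beta\le C_0$, and the $1$-Wasserstein distance in $\R^D$
between $\nu_s$ and $\nu_t$ is at most $\varpi(|s-t|)$.
\item[(L0)] $c_0\le f\le C_0$ on $\T$.
\end{itemize}
Condition (X0) is the quantitative form of uniqueness of the Fr\'echet mean together
with a positive definite Hessian, and (X1) keeps the data away from the cut locus.
\citet{DLM18} state these conditions for $X$. We impose them on the observed process
too, which ensures in particular that $\Log_{\mu(t)}Y(t)=L(t)+\eps(t)$; compare
Assumptions 2.1 and 2.2 of \citet{SLY22}. The setting of \eqref{eq:old} corresponds
to $\alpha=\beta=2$, to which we add a second moment bound and continuity of the
error law in time. Lipschitz paths also suffice for $\beta=2$, given a fourth moment.
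For isotropic errors, the smoothness of $\Sigma$ follows from that of $\mu$.

For $(p,z)\in\mathscr D$, let $H(p,z)$ be the Hessian at $p$ of
$\dM^2(\cdot,\Exp_pz)/2$, viewed as a $D\times D$ matrix that vanishes on normal
vectors. Define
\[
\Phi_t(\ell)v=\E\big[\eps(t)\odot\{H(\mu(t),\ell+\eps(t))v\}\big].
\]
By Lemma~\ref{lem:exp} below, moving the base point by $v$ changes the error
covariance of a subject with $L(t)=\ell$ by $-\Phi_t(\ell)v$ to first order, apart
from a term that is the same for all subjects. The curvature condition asks that this
change vary between subjects. Write $\Var(Z)=\E|Z-\E Z|^2$.
\begin{itemize}
\item[(C)] For some $\kappa>0$, $\Var\{\Phi_t(L(t))v\}\ge\kappa|v|^2$ for all
$t\in\T$ and $v\in T_{\mu(t)}\M$.
\end{itemize}
On a flat manifold, $H(p,z)$ does not depend on $z$ and (C) fails. Our main result is
the following.

\begin{thm}\label{thm:upper}
Assume the basic conditions and (C). For every $\eta>0$ there are $C$ and $n_0$ such
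that, for all $n\ge n_0$ and all $m\ge1$,
\begin{equation}\label{eq:main}
\Pr\Big[\sup_{t\in\T}\dM(\hat\mu(t),\mu(t))
>C\Big\{\frac{\log(nm)}{nm}\Big\}^{\beta/(2\beta+1)}\Big]\le\eta .
\end{equation}
The constants depend only on $\eta,\M,\alpha,\beta,c_0,C_0,\varpi$ and $\kappa$.
Without (C), the same statement holds with $Cn^{-1/2}$ added to the threshold.
\end{thm}

The rate in the last sentence is the known rate \eqref{eq:CH}. The new assertion is
\eqref{eq:main}, which we illustrate for $\beta=2$ in three regimes.
(1) When $m=O(n^{1/4}\log n)$, it agrees with \eqref{eq:CH}.
(2) When $m\gg n^{1/4}\log n$, the error is $o_P(n^{-1/2})$, and the gain can be an
arbitrary power of $n$. For $m=n$, the error is $O_P\{n^{-4/5}(\log n)^{2/5}\}$.
(3) Since $n_0$ does not depend on $m$, the number of subjects may stay fixed while
$m\to\infty$. At a given confidence level, a fixed number of subjects determines the
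population mean to any precision.

We next give geometric conditions for (C). Let $R$ be the curvature tensor, with the
sign for which $\langle R(v,u)u,v\rangle$ is the sectional curvature of an orthonormal
pair. A nonzero $v\in T_p\M$ is a \emph{flat direction} if $R(v,u)u=0$ for all
$u\in T_p\M$. There is no flat direction at a point where the Ricci tensor is
nonsingular. A model is \emph{nondegenerate} if, for every $t$, $\Sigma(t)$ has rank $d$
and $\supp L(t)$ has positive Lebesgue measure in $T_{\mu(t)}\M$.

\begin{thm}\label{thm:geom}
Assume the basic conditions, and suppose that there is no flat direction at any point of
$\mu(\T)$. Then (C) holds in each of the following cases, where $\epsilon_0>0$ depends
only on $\M$ and the set $\mu(\T)$, and
$\mathcal S_t=\{\ell\in\supp L(t):|\ell|\le\epsilon_0\}$.
\begin{itemize}
\item[(a)] $\M$ is a symmetric space and the model is nondegenerate.
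\item[(b)] The errors are isotropic and bounded by $\epsilon_0$, and every $\mathcal S_t$
has positive Lebesgue measure.
\item[(c)] The errors are isotropic and bounded by $\epsilon_0$, no sectional curvature
vanishes on $\mu(\T)$, and every $\mathcal S_t$ has at least two points.
\end{itemize}
\end{thm}

In (a), the errors need not be small, isotropic, symmetric or continuously distributed.
Case (c) allows processes with a single principal component.

Our lower bounds hold even if only the mean curve is varied. Fix a model. For a vector
field $\psi$ along $\mu$, let $O^\psi(t)$ be parallel transport along
$s\mapsto\Exp_{\mu(t)}\{s\psi(t)\}$, $0\le s\le1$. Keeping $f$ fixed, define a new model by
\[
\mu^\psi=\Exp_\mu\psi,\qquad L^\psi=O^\psi L,\qquad \eps^\psi(t)=O^\psi(t)\eps(t).
\]
Let $\mathcal N$ be the family of these models with $\|\psi\|_\beta\le\delta_0$. We take
$\delta_0>0$ as in Lemma~\ref{lem:pert}, so that Theorem~\ref{thm:upper} applies uniformly
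over $\mathcal N$. With the infimum taken over all estimators, put
\[
\mathcal R(s)=\inf_{\tilde\mu}\ \sup_{\|\psi\|_\beta\le\delta_0}
{\Pr}_\psi\Big\{\sup_{t\in\T}\dM(\tilde\mu(t),\mu^\psi(t))\ge s\Big\}.
\]
We use two further conditions on the fixed model.
\begin{itemize}
\item[(E1)] Each $\nu_t$ has a density $g_t$, and $g_t^{1/2}$ is Lipschitz on
$T_{\mu(t)}\M$, uniformly in $t$.
\item[(F)] The universal cover of $\M$ is a Riemannian product $\R\times\M'$, and
$L=L'+\zeta u$. Here $u$ is the unit field along $\mu$ obtained by lifting $\mu$ and taking
the direction of the factor $\R$. The variable $\zeta$ is bounded, is independent of $L'$,
and has a density whose square root is Lipschitz on $\R$.
\end{itemize}

\begin{thm}\label{thm:lower}
Let the fixed model satisfy the basic conditions.
\begin{itemize}
\item[(a)] Under (E1), there is $c>0$ such that $\mathcal R(cr)\to1$ as $nm\to\infty$.
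\item[(b)] Under (F), there is $c>0$ such that $\mathcal R(cn^{-1/2})\ge1/4$ for all $n$
and $m$.
\end{itemize}
\end{thm}

\section{Application to Symmetric Spaces}

A compact symmetric space has nonnegative sectional curvature. Its universal cover is the
product of a Euclidean space and a space of compact type, either of which may be trivial,
and the second factor has positive Ricci curvature \citep[Chapter~V]{H78}. Flat directions
therefore exist exactly when the Euclidean factor is nontrivial.
Theorems~\ref{thm:upper}--\ref{thm:lower} and Lemma~\ref{lem:pert} now give a dichotomy, in
which rates refer to convergence in probability under the uniform distance.

\begin{cor}\label{cor:dich}
Consider a nondegenerate model on a compact symmetric space that satisfies the basic
conditions.
\begin{itemize}
\item[(a)] If the universal cover has no Euclidean factor, then $\hat\mu$ converges at the
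rate $r$ for all $m$. Under (E1), this is the minimax rate over $\mathcal N$.
\item[(b)] If it has a Euclidean factor, then $\hat\mu$ converges at the rate $r+n^{-1/2}$.
Under (E1) and (F), this is the minimax rate over $\mathcal N$.
\end{itemize}
\end{cor}

Case (a) covers the spheres $\mathbb S^d$ with $d\ge2$, which carry square-root transformed
compositions and pre-shapes. It also covers $\mathrm{SO}(3)$ and the higher rotation groups,
and the complex projective spaces of planar shapes. Case (b) covers the circle, flat tori and
products such as $\mathbb S^1\times\mathbb S^2$.

Models satisfying all the hypotheses exist on every compact symmetric space. Take $\mu$
constant and $L$ constant in time. In an orthonormal basis, which includes a flat direction if
there is one, let the coordinates of $L$ and $\eps(t)$ be independent with density
proportional to $(\epsilon^2-s^2)_+^2$. For small $\epsilon$, (X0) follows by comparison with a
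point mass, as in the proof of Lemma~\ref{lem:pert}, and the other conditions are immediate.

Two limitations should be kept in mind. First, the gain comes from the independence of errors
and trajectories in the tangent space at $\mu$, as postulated in \eqref{eq:model}. By the lower
bound of \citet{CH26}, no estimator achieves it uniformly when the error law may depend freely
on the trajectory, and we make no claim about $\hat\mu$ in that case. Second, $\hat\mu$ uses the
value of $\beta$ and an exhaustive search over $N^{O(1)}$ candidates. It is designed to
establish the rate, and we have not studied it numerically.

\section*{Appendix}

The constants $c,C>0$ may change from line to line. In the proof of Theorem~\ref{thm:upper} and
in Lemmas~\ref{lem:exp}--\ref{lem:bias}, they depend only on the quantities listed in that
theorem. There, limits and the symbols $O_P(1)$ and $o_P(1)$ refer to $n\to\infty$, uniformly in
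$m$ and in the model. These symbols denote variables that do not depend on the cell or the
candidate. We write $a\lesssim b$ if, with probability tending to one, $a\le O_P(1)\,b$
simultaneously for all cells and candidates. There are at most $N^C$ cells and candidates.

For a cell $I$ and a candidate $(P,S)$, write $\gamma=\gamma_P$ and
\[
x=\|\gamma-\mu\|_I,\qquad x_2^2=\frac1h\int_I|\gamma-\mu|^2dt,\qquad
y=\|S-\Sigma\|_I,\qquad \rho=\|P-\gamma\|_I .
\]
Note that $x\le C$, and that $|\Sigma(t)|\le\E|L(t)+\eps(t)|^2\le(\diam\M)^2$. For large $N$,
rounding the coefficients of the Taylor polynomials of $\mu$ and $\Sigma$ at $t_I$ therefore
gives a candidate $(P_0,S_0)$ with
\begin{equation}\label{eq:P0}
\|P_0-\mu\|_I+\|S_0-\Sigma\|_I\le Cr .
\end{equation}
Since $\Pi$ is a nearest point map, this candidate has $x+y+\rho\le Cr$.

Let $\mathcal F$ be the $\sigma$-field generated by the curves and by the subcells into which
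the $T_{ij}$ fall. Given $\mathcal F$, the groups are fixed, the pairs $(T_{ij},\eps_{ij})$ are
independent, and $T_{ij}$ has density proportional to $f$ on its subcell. The $2G_{ia}$ matrices
$E_{\mathcal G}(\gamma,S)$ that belong to subject $i$ and subcell $I_a$ are thus conditionally
i.i.d. Denote their conditional mean by $\bar E_{ia}$ and put
\[
\Delta^2=\frac1{Nh}\sum_{i,a}G_{ia}|\bar E_{ia}|^2 .
\]

\subsection*{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The lemmas used here are proved in the next subsection. If $w=1$, the third term of
\eqref{eq:crit} is absent, and we replace $\Delta$, $y$ and the variable $U_I$ of
Lemma~\ref{lem:V} by zero. In both cases,
\begin{equation}\label{eq:w}
\sqrt w\,(r+n^{-1/2})\le2r .
\end{equation}
Subtract $wQ_I(\mu)+U_I$ from \eqref{eq:crit}, which does not change the minimizer. By
\eqref{eq:P0}, \eqref{eq:w} and Lemmas~\ref{lem:Q}, \ref{lem:V} and \ref{lem:bias}(a), the
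resulting value at $(P_0,S_0)$ is $\lesssim r^2$. The lower bounds in Lemmas~\ref{lem:Q} and
\ref{lem:V} then show that the minimizer satisfies
\[
wx_2^2+\rho^2+\Delta^2\lesssim r^2+r\Delta+r\sqrt w\,(x+y).
\]
All norms on polynomials of degree at most $k$ on $[0,1]$ are equivalent. Applying this to
$P-P_0$, after rescaling $I$, gives
\[
x\le\|P-P_0\|_I+\rho+Cr\le C(x_2+\rho+r).
\]
Also, $y\lesssim\Delta+r+\rho+x$ by Lemma~\ref{lem:bias}(b). Hence
$\Xi=\sqrt w\,x+\rho+\Delta$ satisfies $\Xi^2\lesssim r^2+r\Xi$, so that
\begin{equation}\label{eq:oracle}
\sqrt w\,x+\rho+\Delta\lesssim r .
\end{equation}
In particular $x\lesssim r/\sqrt w=\max(r,n^{-1/2})$ on all cells. This proves the last
assertion of the theorem, and also \eqref{eq:main} when $w=1$.

Now let $w<1$ and assume (C). Lemma~\ref{lem:bias}(c) and \eqref{eq:oracle} give
$x^2\lesssim r^2+x^4$. We have just shown that $x\le o_P(1)$ on all cells, so the term $x^4$
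can be absorbed into the left side. Thus $x\lesssim r$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
The variance in (C) is continuous in $(t,v)$, by \eqref{eq:mod} and dominated convergence. By
compactness, it suffices to show that it is positive for each $t$ and each unit vector $v$ at
$p=\mu(t)$. Identify $T_p\M$ with $\R^d$, write $\eps=\eps(t)$, and set
\[
W(z)=H(p,z)v,\qquad \Psi(\ell)=\Phi_t(\ell)v=\E\{\eps\odot W(\ell+\eps)\}.
\]
As $\Psi$ is continuous on $\supp L(t)$, we must show that it is not constant there.

(a) Suppose that it is constant. We will show that $v$ is a flat direction. In this part, $x$
and $y$ denote points of $\R^d$.

\emph{Step 1: extension to a tube.} Let $R_z=R(\cdot,z)z$, a positive semidefinite matrix that
is quadratic in $z$. Let $\Omega$ be the set of $z$ for which its largest eigenvalue $\|R_z\|$
is less than $\pi^2$. The set $\Omega$ is open. It is convex because
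$z\mapsto\langle R_zu,u\rangle=\langle R_uz,z\rangle$ is convex for each $u$. Since $R$ is
parallel, Jacobi fields along $s\mapsto\Exp_p(sz)$ solve $J''+R_zJ=0$ in a parallel frame. A
geodesic does not minimize beyond a conjugate point, so $(p,z)\in\mathscr D$ implies
$z\in\Omega$. Moreover, $W(z)=-J'(0)$ for the Jacobi field with $J(0)=v$ and $J(1)=0$.
Therefore
\begin{equation}\label{eq:cot}
W(z)=\sqrt{R_z}\cot\sqrt{R_z}\;v=v-2\sum_{l\ge1}R_z(l^2\pi^2-R_z)^{-1}v .
\end{equation}
Extend $R_z$ as a polynomial to $z=x+\ii y$. Its real part is $R_x-R_y$, and its imaginary
part is a real symmetric matrix. For $x\in\Omega$ and a unit vector $u\in\mathbb C^d$, the
positive semidefiniteness of $R_y$ gives
\[
\operatorname{Re}\,u^*(l^2\pi^2-R_z)u\ge l^2\pi^2-\|R_x\|>0 .
\]
The inverses in \eqref{eq:cot} thus have operator norm at most $(l^2\pi^2-\|R_x\|)^{-1}$. The
series extends $W$ holomorphically to $\Omega+\ii\R^d$, with $|W(x+\ii y)|\le C(1+|y|^2)$
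locally uniformly in $x$.

The set $\Omega'=\{\ell:\ell+\supp\nu_t\subset\Omega\}$ is open and convex. By (X1) it contains
the compact set $\supp L(t)$, and hence also $\E L(t)=0$. In particular
$\supp\nu_t\subset\Omega$. The function $\Psi$ is holomorphic on $\Omega'+\ii\R^d$ and is
constant on a subset of $\Omega'$ of positive measure. It is therefore constant on the whole
tube, and $\Psi(\ii y)=\Psi(0)$ for all $y$.

\emph{Step 2: Fourier--Laplace transform.} We use a standard construction
\citep[Section~7.4]{Ho90}. For $\varphi\in C_c^\infty(\R^d)$, the entire function
$\tilde\varphi(z)=\int e^{-\xi\cdot z}\varphi(\xi)\,d\xi$ decreases rapidly in $y$, locally
uniformly in $x$. Define a vector-valued distribution $\Theta$ by
\[
\Theta[\varphi]=\int_{\R^d}W(x+\ii y)\,\tilde\varphi(x+\ii y)\,dy,\qquad x\in\Omega .
\]
By the Cauchy--Riemann equations, the integral does not depend on $x$. The choice $x=0$ shows
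that $\Theta$ is the Fourier transform of $y\mapsto W(\ii y)$. Applying the definition to
$e^{\xi\cdot x}\varphi(\xi)$ gives
\[
\int W(x+\ii y)\,\tilde\varphi(\ii y)\,dy=\Theta[e^{\xi\cdot x}\varphi].
\]
Let $\Lambda(\xi)=\E e^{\xi\cdot\eps}$. Putting $x=\eps$, taking the product $\odot$ with
$\eps$ and then the expectation, we obtain
\[
(\nabla\Lambda\odot\Theta)[\varphi]=\int\Psi(\ii y)\,\tilde\varphi(\ii y)\,dy
=(2\pi)^d\varphi(0)\Psi(0).
\]
Hence $(\partial_a\Lambda)\Theta_b+(\partial_b\Lambda)\Theta_a=0$ on $\R^d\setminus\{0\}$ for
all $a$ and $b$.

\emph{Step 3: conclusion.} Since $\eps$ is centered and has nonsingular covariance,
\[
\xi\cdot\nabla\Lambda(\xi)=\E\{(\xi\cdot\eps)(e^{\xi\cdot\eps}-1)\}>0
\qquad\text{for }\xi\ne0 .
\]
Each $\xi\ne0$ thus has a neighborhood on which some $\partial_a\Lambda$ has no zero. On this
neighborhood, the equation with $b=a$ gives $\Theta_a=0$, and the remaining equations give
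$\Theta_b=0$ for all $b$. So $\Theta$ is supported at the origin, and $W(\ii y)$ is a polynomial
in $y$. By \eqref{eq:cot},
\[
W(\ii y)=\sqrt{R_y}\coth\sqrt{R_y}\;v ,
\]
which is even and $O(1+|y|)$. It must therefore equal the constant $v$. As $s\coth s>1$ for
$s>0$, it follows that $R_yv=0$ for all $y$. Thus $v$ is a flat direction, contrary to the
hypothesis.

(b) and (c). Near $z=0$, the function $W$ has third derivatives that are bounded uniformly in
$p$ and $v$, and
\[
W(z)=v-\tfrac13R(v,z)z+O(|z|^3);
\]
see, for example, \citet{P19}. Let $\ell,\ell'\in\mathcal S_t$, $\lambda=\ell-\ell'$ and
$|e|\le\epsilon_0$. Integrating the second derivative of $W$ over a parallelogram gives
\[
W(\ell+e)-W(\ell'+e)-W(\ell)+W(\ell')
=-\tfrac13\{R(v,\lambda)e+R(v,e)\lambda\}+O(\epsilon_0|\lambda||e|).
\]
Use $\E\eps=0$, isotropy and the skew symmetry of $R$. For every unit vector $u$,
\begin{equation}\label{eq:small}
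u^{\rm T}\{\Psi(\ell)-\Psi(\ell')\}u
=\tfrac23\sigma^2\big\{\langle R(v,u)u,\lambda\rangle+O(\epsilon_0|\lambda|)\big\},
\end{equation}
where the implied constant depends only on $\M$. It remains to find $u$ and $\lambda\ne0$ with
$|\langle R(v,u)u,\lambda\rangle|\ge c|\lambda|$, where $c$ depends only on $\M$ and $\mu(\T)$.
Then \eqref{eq:small} is nonzero for small $\epsilon_0$.

In case (b), compactness and the absence of flat directions give a unit vector $u$ with
$|R(v,u)u|\ge c$. By Steinhaus' theorem, the difference set $\mathcal S_t-\mathcal S_t$ contains
a neighborhood of zero. We can therefore take $\lambda$ parallel to $R(v,u)u$.

In case (c), take any $\ell\ne\ell'$. Note that $d\ge2$, since there is no flat direction. If
$\lambda$ is parallel to $v$, then $\langle R(v,u)u,\lambda\rangle\ne0$ for any nonzero
$u\perp v$. Otherwise $u=v+\lambda$ gives
$\langle R(v,u)u,\lambda\rangle=-\langle R(v,\lambda)\lambda,v\rangle\ne0$. Thus
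$\max_{|u|=1}|\langle R(v,u)u,\lambda\rangle|>0$ for every $\lambda\ne0$, and compactness in
$(p,v,\lambda/|\lambda|)$ gives the constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We reduce the problem to independent tests, as in \citet{K93}. There is a unit field $u$
along $\mu$ with $\|u\|_\beta<\infty$: approximate a continuous unit field by a polynomial,
project onto the tangent spaces and normalize. Fix a smooth function $\psi_0$ with support in
$(0,1)$ and $\psi_0(1/2)=1$. For $\theta\in\{0,1\}^{1/h}$, let
\[
\psi(t)=\delta h^\beta\sum_I\theta_I\,\psi_0\Big(\frac{t-t_I}h\Big)u(t).
\]
Then $\|\psi\|_\beta\le C\delta\le\delta_0$ for small $\delta$. Draw $\theta$ uniformly, and
reveal the unperturbed fields $L_i$ to the statistician. The joint law of these fields and the
times does not depend on $\theta$. Given them, the observations are independent, and the law of
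those in $I$ depends only on $\theta_I$.

Consider an observation $Y$ at a time $t\in I$, with $L_i(t)=\ell$. Under both hypotheses, $Y$
is outside the cut locus of $\mu(t)$, so we may replace it by $\Log_{\mu(t)}Y$. This vector has
density $g_t(z-\ell)$ if $\theta_I=0$. If $\theta_I=1$, its density is
\[
g_t(\chi(z)-\ell)\,|\det\chi'(z)|,\qquad
\chi=O^\psi(t)^{-1}\circ\Log_{\mu^\psi(t)}\circ\Exp_{\mu(t)} .
\]
For small $\delta$, both laws are carried by the fiber over $\mu(t)$ of a fixed compact
neighborhood of $\mathscr Z_{c_0}$ in $\mathscr D$. On this fiber, $\chi$ is injective and within
$C\delta h^\beta$ of the identity in the $C^1$ norm. By (E1), the square roots of the two
densities differ by at most $C\delta h^\beta$. Their Hellinger affinity is thus at least
$1-C\delta^2h^{2\beta}$.

By Chernoff's bound, with probability tending to one every cell contains at most $2C_0Nh$
observations. Since $Nh^{2\beta+1}\le\log N$, the affinity for a whole cell is then at least
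$N^{-C\delta^2}$. The Bayes error for two equally likely hypotheses is at least one quarter of
the squared affinity \citep[Lemma~2.3]{T09}. By conditional independence, any procedure recovers
all of $\theta$ with probability at most
\[
\big(1-\tfrac14N^{-2C\delta^2}\big)^{1/h}+o(1).
\]
This tends to zero if $2C\delta^2<1/(2\beta+1)$. An estimator with uniform error less than
$\delta h^\beta/2$ recovers $\theta$ from its values at the midpoints of the cells. As
$h^\beta\asymp r$, part (a) follows.

(b) Take $\psi=\delta u$, with $u$ as in (F) and $\delta=2cn^{-1/2}$. For small $c$, this model
belongs to $\mathcal N$, and its mean is at distance $\delta$ from $\mu$. Computing in
$\R\times\M'$ gives
\[
\Exp_{\mu^\psi(t)}\{O^\psi(t)z\}=\Exp_{\mu(t)}\{z+\delta u(t)\}.
\]
The perturbed data therefore arise from the original model by replacing each $\zeta_i$ with
$\zeta_i+\delta$. The squared Hellinger distance between the laws of $(\zeta_i)_{i\le n}$ and
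$(\zeta_i+\delta)_{i\le n}$ is at most $Cn\delta^2=4Cc^2$. For small $c$, the two laws of the data
are hence within total variation distance $1/2$, whatever $m$ is. Every test between them errs
with probability at least $1/4$ under one of the two, which proves (b).
\end{proof}

\subsection*{Technical Lemmas}

The basic conditions are assumed throughout. Write $B_i=\|L_i\|_\alpha$ and
$\bar L=n^{-1}\sum_iL_i$. Let $\II_p$ be the second fundamental form of $\M$ at $p$, extended by
zero on normal vectors. Define uniformly bounded linear maps $J_i(t):\R^D\to\R^{D\times D}$ by
\[
J_i(t)v=-\Phi_t(L_i(t))v+\E\{\eps(t)\odot\II_{\mu(t)}(v,\eps(t))\}.
\]
They vanish on normal vectors, and the second term is nonrandom.

\begin{lem}\label{lem:exp}
Let $t\in\T$, $q\in\M$ and $v=q-\mu(t)$. Conditionally on $X_i$ and $T_{ij}=t$,
\[
|\Log_qY_{ij}-L_i(t)-\eps_{ij}|\le C|v|,\qquad
|\operatorname{Cov}(\Log_qY_{ij})-\Sigma(t)-J_i(t)v|\le C|v|^2 .
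\]
\end{lem}

\begin{proof}
For $(p,z)\in\mathscr Z_{c_0}$, the field $q\mapsto\Log_q\Exp_pz$ is the negative gradient of
$\dM^2(\cdot,\Exp_pz)/2$. By compactness, it is smooth with uniformly bounded derivatives on a ball
of fixed radius about $p$. The Gauss formula and Taylor's theorem give
\[
\Log_q\Exp_pz=z-H(p,z)(q-p)+\II_p(q-p,z)+O(|q-p|^2).
\]
This also holds outside the ball, because all terms are bounded. Take $p=\mu(t)$ and
$z=L_i(t)+\eps_{ij}$. The first bound is immediate. For the second, expand the covariance and use
$\E\{\eps(t)\odot\II_p(v,\ell)\}=0$ for fixed $\ell$.
\end{proof}

\begin{lem}\label{lem:ulln}
We have $\sup_t|\bar L(t)|=O_P(n^{-1/2})$. Let $\phi(q,p,z,e)$ be a fixed Lipschitz function of
$q\in\M$, $(p,z)\in\mathscr Z_{c_0}$ and $|e|\le2\diam\M$, and put
$\phi_i(q,t)=\int\phi(q,\mu(t),L_i(t)+e,e)\,\nu_t(de)$. Then
\begin{equation}\label{eq:mod}
|\phi_i(q,s)-\phi_i(q',t)|
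\le C\big\{|q-q'|+(1+B_i)|s-t|^{\min(\alpha,1)}+\varpi(|s-t|)\big\}
\end{equation}
and $\sup_{q,t}|n^{-1}\sum_i\phi_i(q,t)-\E\phi_1(q,t)|=o_P(1)$. Both conclusions also hold for
products of two such functions. In particular, they hold for the entries of $J_i(t)$ and their
pairwise products.
\end{lem}

\begin{proof}
By (X2), $\E B_i^2\le C$. Let $\varsigma_i$ be independent random signs. Given the curves, each
coordinate of $n^{-1/2}\sum_i\varsigma_iL_i(t)$ has sub-Gaussian increments for the metric
$(n^{-1}\sum_iB_i^2)^{1/2}|s-t|^{\min(\alpha,1)}$. Symmetrization and Dudley's entropy bound
\citep[Lemma~2.3.1 and Corollary~2.2.8]{VW96} give $\E\sup_t|\bar L(t)|\le Cn^{-1/2}$.

An optimal coupling of $\nu_s$ and $\nu_t$ gives \eqref{eq:mod}. The $\phi_i$ are bounded, so
products satisfy \eqref{eq:mod} too. The uniform law follows from Chebyshev's inequality on a fixed
finite net of $\M\times\T$, from \eqref{eq:mod}, and from $n^{-1}\sum_iB_i=O_P(1)$, on letting the
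mesh of the net tend to zero. The entries of $J_i$ have the stated form because $H$ is smooth on
$\mathscr D$ and $\II$ is smooth on $\M$.
\end{proof}

\begin{lem}\label{lem:Q}
With probability tending to one, for all cells and candidates,
\[
c\,x_2^2-O_P(1)(r+n^{-1/2})x\le Q_I(\gamma)-Q_I(\mu)\le Cx^2+O_P(1)(r+n^{-1/2})x .
\]
\end{lem}

\begin{proof}
Let $M_n(q,t)=n^{-1}\sum_i\int\dM^2(q,\Exp_{\mu(t)}\{L_i(t)+e\})\,\nu_t(de)$, and let $H_n(t)$ be
the corresponding average of $H(\mu(t),L_i(t)+e)$. For $q=\Exp_{\mu(t)}v$ with $|v|$ at most a small
constant $\epsilon_1$,
\begin{equation}\label{eq:taylor}
M_n(q,t)-M_n(\mu(t),t)=-2\langle\bar L(t),v\rangle+\langle H_n(t)v,v\rangle+O(|v|^3).
\end{equation}
Taking expectations and using (X0) shows that $\E H_n(t)\ge c_0$ on the tangent space. Choose
$\epsilon_1$ so that the remainder is at most $c_0|v|^2/4$. Apply Lemma~\ref{lem:ulln} to $H_n$ for
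points $q$ in this ball, and apply it to $M_n$, together with (X0), for points outside. With
probability tending to one, for all $q$ and $t$,
\[
\tfrac12c_0s^2-2|\bar L(t)|s\le M_n(q,t)-M_n(\mu(t),t)\le Cs^2+2|\bar L(t)|s,
\qquad s=\dM(q,\mu(t)).
\]
Given the curves, the mean of $Q_I(\gamma)-Q_I(\mu)$ is
$h^{-1}\int_I\{M_n(\gamma(t),t)-M_n(\mu(t),t)\}f(t)\,dt$. By (L0) and Lemma~\ref{lem:ulln}, this mean
satisfies the stated bounds.

Given the curves, $Q_I(\gamma)-Q_I(\mu)$ is a sum of $N$ independent terms, each bounded by $Cx/(Nh)$,
with total variance at most $Cx^2/(Nh)$. For any fixed $K$, Bernstein's inequality bounds its deviation
from the mean by $C_Kx(r+r^2)$, outside an event of probability $N^{-K}$. A union bound completes the
proof.
\end{proof}

\begin{lem}\label{lem:design}
Let the design be dense. With probability tending to one, $G_{ia}\le Cmh$ for all subjects and subcells.
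Call subject $i$ regular for $I$ if $G_{ia}\ge cmh$ for all subcells of $I$. If $c$ is small enough, the
largest proportion of subjects that are not regular for a cell is $o_P(1)$.
\end{lem}

\begin{proof}
Each $m_{ia}$ is binomial with mean between $c_0mh/(2k+1)$ and $C_0mh$, and $mh>\log N\to\infty$.
Chernoff's bounds give $\Pr(m_{ia}>Cmh)\le N^{-4}$ for large $C$, which proves the first claim. They also
show that a given subject fails to be regular for a given cell with probability at most $N^{-c'}$, for
some $c'>0$. Subjects are independent. For fixed $\epsilon>0$, the probability that some cell has at least
$\epsilon n$ such subjects is therefore at most $h^{-1}2^nN^{-c'\epsilon n}$. This tends to zero uniformly
in $m$, since $N\ge n$ and $h^{-1}\le2N$.
\end{proof}

\begin{lem}\label{lem:V}
Let the design be dense. There are random variables $U_I$, which do not depend on the candidate, such that
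\[
|V_I(\gamma,S)-U_I-\Delta^2|\lesssim r\Delta+r\sqrt w\,(x+y).
\]
\end{lem}

\begin{proof}
Condition on $\mathcal F$. Put $\xi_{ia}=G_{ia}^{1/2}(A_{ia}-\bar E_{ia})$ and
$\xi'_{ia}=G_{ia}^{1/2}(A'_{ia}-\bar E_{ia})$. Let $\tilde\xi_{ia}$ and $\tilde\xi'_{ia}$ be the same
quantities with $(\mu,\Sigma)$ in place of $(\gamma,S)$, and set
$U_I=(Nh)^{-1}\sum_{i,a}\langle\tilde\xi_{ia},\tilde\xi'_{ia}\rangle$. Then
\begin{align*}
V_I-U_I-\Delta^2={}&\frac1{Nh}\sum_{i,a}G_{ia}^{1/2}\langle\bar E_{ia},\xi_{ia}+\xi'_{ia}\rangle\\
&+\frac1{Nh}\sum_{i,a}\big\{\langle\xi_{ia}-\tilde\xi_{ia},\xi'_{ia}\rangle
+\langle\tilde\xi_{ia},\xi'_{ia}-\tilde\xi'_{ia}\rangle\big\}.
\end{align*}
The matrices $E_{\mathcal G}$ are bounded, and
$|E_{\mathcal G}(\gamma,S)-E_{\mathcal G}(\mu,\Sigma)|\le C(x+y)$ by Lemma~\ref{lem:exp}. By Hoeffding's
lemma, the entries of $\xi_{ia},\xi'_{ia},\tilde\xi_{ia},\tilde\xi'_{ia}$ have sub-Gaussian norm at most
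$C$. Those of the two differences have sub-Gaussian norm at most $C(x+y)$. Terms with different $(i,a)$
are independent, and primed variables are independent of unprimed ones.

Fix $K$. The first line is centered and sub-Gaussian with norm at most $C\Delta(Nh)^{-1/2}$. Outside an
event of probability $N^{-K}$, its absolute value is thus at most $C_Kr\Delta$. The second sum has at most
$n(2k+1)$ independent centered terms, each with sub-exponential norm at most $C(x+y)$. Apply Bernstein's
inequality for such variables \citep[Lemma~2.7.7 and Theorem~2.8.1]{V18}. Outside an event of probability
$N^{-K}$, the second line is at most
\[
C_K(x+y)\frac{\sqrt{n\log N}+\log N}{Nh}\le2C_K(x+y)\sqrt n\,r^2=2C_K(x+y)\,r\sqrt w
\]
in absolute value. A union bound completes the proof.
\end{proof}

\begin{lem}\label{lem:bias}
Let the design be dense.
\begin{itemize}
\item[(a)] The candidate $(P_0,S_0)$ satisfies $\Delta\lesssim r$.
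\item[(b)] Every candidate satisfies $y\lesssim\Delta+r+\rho+x$.
\item[(c)] Under (C), every candidate satisfies $x^2\lesssim\Delta^2+r^2+\rho^2+x^4$.
\end{itemize}
\end{lem}

\begin{proof}
Put $b_i=\min(1,B_ih^\alpha)$. Since $2\beta/\alpha\le4$, (X2) gives
\begin{equation}\label{eq:b}
\frac1n\sum_ib_i^4\le\frac{h^{2\beta}}n\sum_iB_i^{2\beta/\alpha}\lesssim r^2 .
\end{equation}
The field $L_i$ is bounded, and the weights $\tau_j$ annihilate its Taylor polynomial of degree
$\lceil\alpha\rceil-1\le k$. Hence $|\sum_{j\in\mathcal G}\tau_jL_i(T_{ij})|\le Cb_i$.

Given $\mathcal F$ and the times, the logarithms in a group are independent. By Lemma~\ref{lem:exp}, their
weighted sum has mean $O(b_i+x)$ and covariance
\[
\sum_{j\in\mathcal G}\tau_j^2\big[\Sigma(T_{ij})+J_i(T_{ij})\{\gamma(T_{ij})-\mu(T_{ij})\}\big]+O(x^2).
\]
For a group in $I_a$, let $\pi_a$ be the probability measure on $I_a$ given by
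$\int g\,d\pi_a=\E\{\sum_{j\in\mathcal G}\tau_j^2g(T_{ij})\mid\mathcal F\}$. Averaging over the times yields
\begin{equation}\label{eq:Ebar}
\bar E_{ia}=\int F_i\,d\pi_a+O(b_i^2+x^2),\qquad
F_i(t)=\Sigma(t)-S(t)+J_i(t)\{\gamma(t)-\mu(t)\}.
\end{equation}
For $(P_0,S_0)$ this gives $|\bar E_{ia}|\le C(r+b_i^2)$. Part (a) now follows from \eqref{eq:b} and
Lemma~\ref{lem:design}.

For the other parts, we first note that every polynomial $F$ of degree at most $k$ satisfies
\begin{equation}\label{eq:norming}
\|F\|_I\le C\max_a\Big|\int F\,d\pi_a\Big| .
\end{equation}
It suffices to check this for real-valued $F$. Then $\int F\,d\pi_a$ is the value of $F$ at a point of the
closure of $I_a$. The $k+1$ points with odd $a$ are at least $h/(2k+1)$ apart, and Lagrange interpolation
gives \eqref{eq:norming}.

Let $\omega_i=\sup_{|s-t|\le h}\|J_i(s)-J_i(t)\|$, in operator norm. By \eqref{eq:mod},
$n^{-1}\sum_i\omega_i^2=o_P(1)$. Fix $s\in I$. On $I$, the polynomial $S_0-S+J_i(s)(P-P_0)$ differs from $F_i$
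by at most $C(r+\rho)+\omega_ix$. For a regular subject, \eqref{eq:Ebar} and \eqref{eq:norming} therefore give
\[
|F_i(s)|\le C\big(\max_a|\bar E_{ia}|+r+\rho+\omega_ix+b_i^2+x^2\big).
\]
For such a subject we also have $1/n\le CG_{ia}/(Nh)$. Squaring and summing, we obtain
\begin{equation}\label{eq:key}
\sup_{s\in I}\frac1n\sum_{i\ \mathrm{regular}}|F_i(s)|^2
\lesssim\Delta^2+r^2+\rho^2+x^4+o_P(1)x^2 .
\end{equation}
Now $|\Sigma(s)-S(s)|\le|F_i(s)|+Cx$ and $x\le C$. With probability tending to one, at least half of the
subjects are regular for each cell. This proves (b).

For (c), let $v=\gamma(s)-\mu(s)$, and let $\bar J$ be the average of $J_i(s)$ over the regular subjects. The
term $\Sigma(s)-S(s)$ is the same for all subjects, so
\begin{align*}
\frac1n\sum_{i\ \mathrm{regular}}|F_i(s)|^2
&\ge\frac1n\sum_{i\ \mathrm{regular}}|J_i(s)v-\bar Jv|^2\\
&\ge\frac1n\sum_{i=1}^n|J_i(s)v-\bar Jv|^2-o_P(1)|v|^2\\
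&\ge\Var\{J_1(s)v\}-o_P(1)|v|^2 .
\end{align*}
The second inequality uses Lemma~\ref{lem:design} and the boundedness of the $J_i$. For the third, the sum is at
least the empirical variance, and Lemma~\ref{lem:ulln} applies to the coefficients of this quadratic form in $v$.
The normal component of the chord $v$ at $\mu(s)$ is $O(|v|^2)$. Hence (C) gives
$\Var\{J_1(s)v\}\ge\kappa|v|^2-C|v|^4$. Take the supremum over $s\in I$, compare with \eqref{eq:key}, and absorb
the terms $o_P(1)x^2$ into $\kappa x^2$.
\end{proof}

\begin{lem}\label{lem:pert}
Fix a model. If $\delta_0$ is small enough, the models in $\mathcal N$ satisfy the basic conditions with common
constants and a common modulus. If the fixed model satisfies (C), they also satisfy (C) with a common $\kappa$.
\end{lem}

\begin{proof}
The exponential map and parallel transport along $s\mapsto\Exp_p(sv)$ are smooth functions of $(p,v)\in T\M$.
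Regard $O^\psi$ as a $D\times D$ matrix that vanishes on normal vectors. Then
$\|\mu^\psi\|_\beta+\|O^\psi\|_\beta\le C$. As $\alpha\le\beta$, this gives (X2) and (E0). Condition (L0) is
unchanged.

The pair $(\mu^\psi(t),O^\psi(t)z)$ is within $C\delta_0$ of $(\mu(t),z)\in\mathscr Z_{c_0}$. For small $\delta_0$
it stays in a fixed compact subset of $\mathscr D$, which gives (X1). Since $H$ is Lipschitz on that set, the
expected Hessians and the variance in (C) change by $O(\delta_0)$ when evaluated at corresponding unit vectors $v$
and $O^\psi(t)v$. This proves the claim about (C).

It remains to check (X0). The transported fields and errors are centered, so the perturbed Fr\'echet functions have
zero gradient at $\mu^\psi(t)$. The expansion used in \eqref{eq:taylor} gives (X0) with constant $c_0/2$ on a ball
about $\mu^\psi(t)$ whose radius does not depend on $\delta_0$, for all small $\delta_0$. Both sides of (X0) change
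by $O(\delta_0)$ uniformly on $\M$. After decreasing $\delta_0$, the same bound therefore holds outside this ball.
\end{proof}

\end{document}
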